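\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\rlct}{\operatorname{RLCT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ini}{\operatorname{in}}
\DontPrintSemicolon

\title{Exact Computation of Learning Coefficients in Any Dimension\\ in Singly Exponential Time}
\author{Claude}
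\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal likelihood of a singular model is governed by a real log canonical threshold (RLCT) $\lambda$ and its multiplicity $m$. Sergeant-Perthuis, Tsigaridas and Tsukahara recently showed that the local RLCT of a polynomial in two variables can be computed in polynomial time. We remove the restriction on the dimension. For a polynomial of degree $d$ in $n$ variables with $\tau$-bit coefficients, we compute $\lambda$ deterministically in $\tilde O(\tau)\,d^{O(n^2)}$ bit operations, and $m$ in $\tilde O(\tau)\,d^{O(n^4)}$. Both bounds are polynomial in every fixed dimension. The same algorithms compute global thresholds over semialgebraic parameter regions, and complex log canonical thresholds. They never resolve a singularity: we prove that $n$ explicit discriminants, of degree $d^{O(n)}$, control the volume asymptotics. Under the Exponential Time Hypothesis, exponential dependence on $n$ is unavoidable already for quartics.
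\end{abstract}

\section{Introduction}

\textbf{Model selection for singular models:} The Bayesian information criterion charges a model half its dimension times the logarithm of the sample size. For mixtures, latent variable models and neural networks this charge is wrong. The correct factor is the learning coefficient $\lambda$, and the next term of the expansion is determined by its multiplicity $m$ \cite{Wat,DP}.

\medskip\noindent
\textbf{Exact computation:} Sergeant-Perthuis, Tsigaridas and Tsukahara \cite{STT} compute $\lambda$ at the origin for every polynomial in two variables, with polynomial bit complexity. They leave open the global threshold and the case of three or more parameters, where they know of no method that avoids resolution of singularities. Their algorithm does not return $m$.

\medskip\noindent
\textbf{Our Contribution:} We treat all three problems. The local statement is the following.

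\begin{theorem}\label{thm:intro}
Let $f\in\ZZ[x_1,\dots,x_n]$ be nonzero, with $f(0)=0$, degree at most $d$ (where $d\ge2$) and coefficients of bit size at most $\tau$. A deterministic algorithm computes $\rlct_0(f)$ in $\tilde O(\tau)\,d^{O(n^2)}$ bit operations. A second one computes both $\rlct_0(f)$ and its multiplicity in $\tilde O(\tau)\,d^{O(n^4)}$ bit operations.
\end{theorem}

More generally, we compute the order of growth of the volume of any bounded one-parameter family of semialgebraic sets defined over $\QQ$ (Theorems~\ref{thm:correct} and~\ref{thm:cost}). This covers boundaries, priors and global thresholds (Corollary~\ref{cor:apps}). The algorithms rest on a mean value inequality for volumes of slices (Theorem~\ref{thm:mean}), from which we derive a formula for $\lambda$ (Theorem~\ref{thm:radii}) and a polyhedral formula for $(\lambda,m)$ (Theorem~\ref{thm:newton}). Neither formula has a nondegeneracy hypothesis.

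\paragraph{Notation}
We write $x_{\le k}=(x_1,\dots,x_k)$, and similarly $x_{<k}$ and $x_{>k}$. The open unit disc of $\CC$ is $\DD$, and $\NN$ contains $0$. For $\gamma\in\RR^n_{\ge0}$ we put $|\gamma|=\sum_k\gamma_k$. For $t>0$ and $\gamma,w\in\RR^n$ we put $t^\gamma w=(t^{\gamma_1}w_1,\dots,t^{\gamma_n}w_n)$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to positive factors independent of $t$, as $t\to0^+$. Constants in the exponents of complexity bounds are absolute, and $\tilde O(\tau)$ hides powers of $\log\tau$.

\subsection{Background}

Let $f$ be a nonzero real analytic germ with $f(p)=0$. Its local threshold $\lambda=\rlct_p(f)$ is the supremum of the numbers $c$ such that $|f|^{-c}$ is integrable near $p$. It is classical that, for every sufficiently small ball $B$ centred at $p$,
\begin{equation}\label{eq:vol}
\vol\{x\in B : |f(x)|<t\}\asymp t^{\lambda}(\log 1/t)^{m-1},
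\end{equation}
where the positive integer $m$ is the multiplicity \cite{Wat,LUSB}. Replacing $B$ by the parameter region, and volume by the prior measure, defines the global pair $(\lambda,m)$. When $f$ is the Kullback--Leibler divergence of a realizable model, these are the learning coefficient and its multiplicity. They do not change if $f$ is replaced by a function comparable to it up to constant factors.

\subsection{Prior Work}

Closed formulas are known for particular models. Recent examples concern deep linear networks \cite{Aoy}, item response models \cite{SIK} and certain singularities of polynomial networks \cite{Gra}. For other models, one estimates $\lambda$ by sampling \cite{Lau} or searches for blow-ups case by case \cite{FW}.

In two variables, $\lambda$ can be read on a Newton polygon after a change of coordinates \cite{Var,PSS}. The closest work to ours, \cite{STT}, makes this effective in $\tilde O(d_y^8d_x^3(\tau+d_x+d_y))$ bit operations, where $d_x,d_y$ are the partial degrees. Such coordinates need not exist in three variables \cite{Var}. Greenblatt \cite{Gre} and Collins, Greenleaf and Pramanik \cite{CGP} developed elementary resolution procedures in all dimensions. The latter express $\lambda$ through Newton polyhedra in finitely many charts, built by recursively monomializing discriminants and shearing by real parts of roots. Their theorem comes without a complexity bound, and they leave the logarithmic factor aside. The bound of \cite{BGMW} for Hironaka's algorithm lies in a Grzegorczyk class whose index grows with the dimension. Complex thresholds can also be found by Gr\"obner basis computations in Weyl algebras \cite{Oaku}. We know of no earlier singly exponential algorithm for the real or the complex threshold, and of no polynomial-time algorithm for the RLCT in any fixed dimension $n\ge3$.

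Several ingredients of our proofs are borrowed. Volumes of slices are periods, and so continue analytically away from critical values \cite{Vas}. Lairez, Mezzarobba and Safey El Din \cite{LMS} combine this with smoothing and recursive slicing to evaluate the volume of a fixed set numerically. Our discriminants use the deformation method of \cite{Can,BPR}. Bounded valency is known to imply inequalities of Bernstein and Remez type \cite{RY,Yom}, and the o-minimality of periods is a theme of \cite{BKT}. Shears by real parts of roots come from \cite{PSS,CGP}. What we add is the uniform inequality of Theorem~\ref{thm:mean}, the two formulas that follow from it, and the algorithms.

\section{Theoretical results}

This section states the geometric results and the ideas behind them. Complete proofs are in Appendices~\ref{app:disc}--\ref{app:main}, and the published theorems they use are stated in Appendix~\ref{app:tools}.

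\subsection{Preliminaries: Families and Slice Discriminants}

We use two parameters: $t$ is the level, and $\delta$ is the size of a neighbourhood. ``For small $\delta$ and $t$'' means for every sufficiently small $\delta>0$, and then for every $t>0$ below a bound depending on $\delta$.

\begin{definition}[Family]
A \emph{family of format $(n,s,d,\tau)$}, with $d\ge2$, is a Boolean combination $\Phi$ of $s$ sign conditions on nonzero polynomials $P_1,\dots,P_s\in\ZZ[\delta,t,x_1,\dots,x_n]$, of total degree at most $d$ and coefficient bit size at most $\tau$, whose solutions $x$ lie in $[-1,1]^n$ for small $\delta$ and $t$. We put
\[
P=P_1\cdots P_s,\qquad S_t=\{x\in\RR^n:\Phi(\delta,t,x)\text{ and }P(\delta,t,x)\ne0\},\qquad V(t)=\vol S_t .
\]
The family has \emph{exponents} $(\lambda,m)$ if $V(t)\asymp t^\lambda(\log1/t)^{m-1}$ for each small $\delta$. We write $\lambda=\infty$ if $V(t)=0$ for small $\delta$ and $t$.
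\end{definition}

For small $\delta$ and $t$, the condition $P\neq0$ removes only a null set. We usually omit $\delta$, and sometimes $t$, from the notation. Implied constants may depend on the family and on $\delta$. By \eqref{eq:vol}, the local threshold of $f$ and its multiplicity are the exponents of
\begin{equation}\label{eq:local}
\|x\|^2<\delta\quad\text{and}\quad f(x)^2<t^2 .
\end{equation}

Let $D=2sd+2$ and $N=D^n$. With a new variable $u$, set
\[
G=1+x_1^D+\dots+x_n^D-uP^2 .
\]
For $1\le k\le n$, let $A_k=\QQ[u,\delta,t,x_{\le k}]$ and $J_k=A_k[x_{>k}]/(\partial_{k+1}G,\dots,\partial_nG)$, where $\partial_j=\partial/\partial x_j$.

\begin{proposition}\label{prop:disc}
The $A_k$-module $J_k$ is free of rank $(D-1)^{n-k}$. The determinant $E_k\in A_k$ of multiplication by $G$ on $J_k$ has the following properties.
\begin{enumerate}
\item It is nonzero and has degree at most $N$.
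\item It vanishes at each complex point $(u,\delta,t,x_{\le k})$ above which $G,\partial_{k+1}G,\dots,\partial_nG$ have a common zero.
\item It can be computed with $D^{O(n^2)}$ operations on rationals of bit size $\tau D^{O(n)}$.
\end{enumerate}
\end{proposition}

\begin{definition}[Slice discriminants]
The $k$-th \emph{slice discriminant} $\Delta_k\in\QQ[\delta,t,x_{\le k}]$ is the leading coefficient of $E_k$ as a polynomial in $u$. We let $S_t^*=\{x\in S_t:\Delta_1\cdots\Delta_n\ne0\}$.
\end{definition}

For example, $\Delta_n=-P^2$. The set $S_t\setminus S_t^*$ is null for small $\delta$ and $t$. Each $\Delta_k$ is obtained directly from $P$, and not from $\Delta_{k+1}$. This is why the degrees stay singly exponential.

\subsection{Main Results}

For $0\le k\le n$, let $V_k(x_{\le k})$ be the $(n-k)$-dimensional volume of the slice of $S_t$ above $x_{\le k}$. Thus $V_0=V(t)$, the function $V_n$ is the indicator of $S_t$, and $V_{k-1}=\int V_k\,dx_k$. Our first result says that $V_k$ can have a narrow peak only near a complex root of $\Delta_k$.

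\begin{theorem}[Mean value inequality]\label{thm:mean}
There is a constant $C=C(n,D)$ with the following property. Let $1\le k\le n$, let $\delta,t,x_{\le k}$ be real and let $r>0$. If $\Delta_k(x_{<k},z)\ne0$ for all $z\in\CC$ with $|z-x_k|\le r$, then
\[
V_k(x_{\le k})\le\frac Cr\int_{x_k-r}^{x_k+r}V_k(x_{<k},z)\,dz .
\]
\end{theorem}

After smoothing, the slice volume extends holomorphically to the disc. The extensions form a definable family in an o-minimal structure, so they have uniformly bounded valency, and a normal family argument gives the inequality. Since $C$ does not depend on any coefficient, the smoothing can then be removed. See Appendix~\ref{app:mean}.

\begin{definition}[Radii]
Where $\Delta_k\neq0$, let $r_k(x_{\le k})$ be the largest $r\in(0,1]$ such that
\begin{equation}\label{eq:radius}
r^j\,|\partial_k^j\Delta_k(x_{\le k})|\le j!\,|\Delta_k(x_{\le k})|\qquad(1\le j\le N).
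\end{equation}
Let $M(t)=\sup_{x\in S_t^*}r_1\cdots r_n$, with $M(t)=0$ if $S_t^*$ is empty.
\end{definition}

\begin{theorem}[Formula for the threshold]\label{thm:radii}
For small $\delta$ and every $0<\theta<1$, we have $M(t)\lesssim V(t)\lesssim M(t)^\theta$. Hence either $M$ and $V$ both vanish for small $t$, or $M(t)\asymp t^\lambda$, where $\lambda=\lim_{t\to0^+}\log V(t)/\log t$.
\end{theorem}

The function $V$ is usually transcendental, but $M$ is semialgebraic. The threshold is therefore the exponent of an algebraic optimization problem in $O(n)$ variables.

To recover the logarithmic factor, we change coordinates. For $x\in S_t^*$, let $Z_k(x_{<k})$ be the set of real parts of the complex roots of $z\mapsto z\,\Delta_k(x_{<k},z)$. It contains $0$ and has at most $N+1$ elements.

\begin{definition}[Straightened family]
Let $U_t$ be the set of $y\in\RR_{>0}^n$ for which there are $x\in S_t^*$ and $a_k\in Z_k(x_{<k})$ with $y_k=|x_k-a_k|$ for all $k$.
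\end{definition}

Let $\Theta$ be any quantifier-free formula defining $U_t$, in nonzero polynomials $H_i\in\ZZ[\delta,t,y]$. Write each such polynomial as
\[
H=\sum_\alpha h_\alpha(\delta,t)\,y^\alpha,\qquad h_\alpha=c_\alpha(\delta)\,t^{e_\alpha}+\text{higher powers of }t,\qquad c_\alpha\ne0 .
\]
For $\gamma\in\RR^n_{\ge0}$, its \emph{initial form} $\ini_\gamma H$ is the sum of the terms $c_\alpha(\delta)y^\alpha$ for which $e_\alpha+\alpha\cdot\gamma$ is smallest. Let $\Theta_\gamma$ be obtained from $\Theta$ by replacing every $H_i$ by $\ini_\gamma H_i$ and adding the conditions $\ini_\gamma H_i\ne0$.

Let $\mathcal L$ be the set of affine functions of $\gamma$ consisting of the coordinates $\gamma_k$ and the differences $(e_\alpha+\alpha\cdot\gamma)-(e_\beta+\beta\cdot\gamma)$, where $\alpha\ne\beta$ occur in the same $H_i$. The signs of these functions divide $\RR^n_{\ge0}$ into finitely many relatively open polyhedra, which we call \emph{cells}. The formula $\Theta_\gamma$ is constant on each cell.

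\begin{definition}[Newton set]
The \emph{Newton set} $\Gamma$ consists of those $\gamma\in\RR^n_{\ge0}$ for which $\Theta_\gamma$ has a solution in $\RR_{>0}^n$.
\end{definition}

It is a union of cells. Membership of a given cell is a semialgebraic condition on $\delta$, so $\Gamma$ is the same for all small $\delta$.

\begin{theorem}[Formula for the threshold and the multiplicity]\label{thm:newton}
The set $\Gamma$ is closed. If it is empty, then $\lambda=\infty$. Otherwise the family has exponents
\[
\lambda=\min_{\gamma\in\Gamma}|\gamma|,\qquad m=1+\dim\Gamma_0,\qquad\text{where }\Gamma_0=\{\gamma\in\Gamma:|\gamma|=\lambda\}.
\]
\end{theorem}

The lower bound on $V$ comes from packing boxes into $U_t$. The usual obstacle to the upper bound is cancellation between the monomials of the $H_i$. Such cancellation can still occur here. However, Theorem~\ref{thm:mean} implies that severe cancellation affects at most half of the volume of $S_t$, so it can be ignored. See Appendix~\ref{app:newton}.

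\begin{example}
Consider \eqref{eq:local} with $n=2$ and $\partial_2f(0)\ne0$. The polynomial $\Delta_2$ vanishes on the curves $f=\pm t$. Measuring $x_2$ from one of them shows that $U_t\supseteq(0,c)\times(0,ct)$ for some $c>0$, so $(0,1)\in\Gamma$. The root is used exactly, and its possibly infinite series expansion plays no role. For $f=x_1x_2$, the choice $a_1=a_2=0$ puts the whole segment $|\gamma|=1$ in $\Gamma$, in agreement with $(\lambda,m)=(1,2)$.
\end{example}

\section{Exact algorithms for the RLCT in any dimension}

Algorithm~\ref{alg:one} evaluates the formula of Theorem~\ref{thm:radii}, and Algorithm~\ref{alg:two} that of Theorem~\ref{thm:newton}. Neither needs the value of the constant in Theorem~\ref{thm:mean}.

\begin{algorithm}[ht]
\caption{\texttt{Threshold}}\label{alg:one}
\KwIn{A family $\Phi$.}
\KwOut{Its exponent $\lambda\in\QQ_{\ge0}\cup\{\infty\}$.}
Compute $\Delta_1,\dots,\Delta_n$\;
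Compute a quantifier-free formula $\Psi(\delta,t,\xi)$ equivalent to: there are $x\in S_t^*$ and $\rho\in(0,1]^n$ such that each $\rho_k$ satisfies \eqref{eq:radius} and $\xi=\rho_1\cdots\rho_n$\;
$B\gets$ the largest degree of a polynomial in $\Psi$, or $1$ if that is larger\;
For all integers $0\le a\le B+1$ and $1\le b\le B$, decide the sentence
$\exists\delta_0>0\ \forall\delta\in(0,\delta_0)\ \exists c>0\ \forall t\in(0,c)\ \forall\xi\ \,[\Psi\Rightarrow c\,\xi^b\le t^a]$\;
$q\gets$ the largest $a/b$ whose sentence is true\;
\Return{$q$ if $q\le B$, and $\infty$ otherwise}\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{\texttt{ThresholdAndMultiplicity}}\label{alg:two}
\KwIn{A family $\Phi$.}
\KwOut{Its exponents $(\lambda,m)$, or $\infty$.}
Compute $\Delta_1,\dots,\Delta_n$\;
Compute a quantifier-free formula $\Theta$ for $U_t$\;
List the cells of $\mathcal L$, with a rational point $\gamma$ in each\;
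Keep the cells for which $\exists\delta_0>0\ \forall\delta\in(0,\delta_0)\ \exists y\in\RR^n_{>0}\ \Theta_\gamma$\;
\lIf{no cell is kept}{\Return{$\infty$}}
$\lambda\gets$ the least value of $|\gamma|$ on a kept cell of dimension $0$\;
$m\gets1+{}$the largest dimension of a kept cell whose chosen point has $|\gamma|=\lambda$\;
\Return{$(\lambda,m)$}\;
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:correct}
On every family, Algorithms~\ref{alg:one} and~\ref{alg:two} return the stated outputs.
\end{theorem}

\begin{theorem}[Arithmetic and bit complexity]\label{thm:cost}
On a family of format $(n,s,d,\tau)$, Algorithm~\ref{alg:one} uses $(sd)^{O(n^2)}$ arithmetic operations and comparisons in $\QQ$, and $\tilde O(\tau)(sd)^{O(n^2)}$ bit operations. If $\lambda$ is finite, its numerator and denominator are at most $(sd)^{O(n^2)}$. Algorithm~\ref{alg:two} satisfies the same cost bounds with $n^4$ in place of $n^2$.
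\end{theorem}

Theorem~\ref{thm:intro} follows by applying these two results to \eqref{eq:local}, which has two conditions of degree at most $2d$. The next statement, an easy adaptation of the standard hardness proof for positivity of quartic forms, limits how far the bounds can be improved. All three proofs are in Appendix~\ref{app:alg}.

\begin{proposition}[Hardness]\label{prop:hard}
Deciding whether a quartic form $f\in\ZZ[x_1,\dots,x_n]$ has $\rlct_0(f)\le1$ is NP-hard, even for coefficients of $O(\log n)$ bits. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(n)}$.
\end{proposition}

\section{Application to polynomial models}

\subsection{Global and Complex Thresholds}

Bounded parameter regions can be rescaled, so the normalizations below lose no generality.

\begin{corollary}\label{cor:apps}
Let all polynomials below be nonzero, in $n$ variables, of degree at most $d$ and with integer coefficients of at most $\tau$ bits. Each of the following can be computed in $\tilde O(\tau)(sd)^{O(n^2)}$ bit operations.
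\begin{enumerate}
\item The global threshold of $f$ over a region $W\subseteq[-1,1]^n$ defined by $s$ sign conditions, for a prior density proportional to $|\varphi|$ with $\varphi$ a polynomial.
\item The minimum of $\rlct_p(f)$ over the zeros $p$ of $f$ in $W=\{4\|x\|^2\le1,\ g_1\ge0,\dots,g_s\ge0\}$.
\item The complex log canonical threshold of $f$ at the origin (here $s=1$).
\end{enumerate}
The multiplicity in (1) can be computed in $\tilde O(\tau)(sd)^{O(n^4)}$ bit operations.
\end{corollary}

\begin{proof}
For (1), let $c$ be the sum of the absolute values of the coefficients of $\varphi$. The family given by $x\in W$, $f^2<t^2$ and $c^2x_{n+1}^2<\varphi^2$ has volume $\frac2c\int_{W\cap\{|f|<t\}}|\varphi|$.

For (2), let $W_\delta=\{4\|x\|^2<1+\delta,\ g_i>-\delta\text{ for all }i\}$ and use the family $W_\delta\cap\{f^2<t^2\}$. Cover $W$ by finitely many open balls centred in $W$, on each of which either \eqref{eq:vol} holds or $f$ is bounded away from $0$. For small $\delta$ they cover $W_\delta$, and $W_\delta$ is a neighbourhood of every point of $W$. The exponent $\lambda$ is therefore the required minimum.

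For (3), the complex threshold is the supremum of the $c$ for which $|f|^{-2c}$ is integrable near $0\in\CC^n$. This is the RLCT of the real polynomial $|f(x+iy)|^2$ in $2n$ variables.
\end{proof}

For $n=2$, item (2) is the global problem raised in \cite[Section~5]{STT}. The zeros of $f$ never have to be located, so irrational singular points cause no difficulty.

\subsection{Polynomial Neural Networks}

Consider regression with Gaussian noise by a network with $n$ parameters, depth $L$ and activation $z\mapsto z^r$, where $r\ge2$. Assume that the true parameter is rational and that the inputs have a density with compact support. The network is a polynomial map of its input, and its coefficients have degree at most $1+r+\dots+r^{L-1}<r^L$ in the parameters. The Kullback--Leibler divergence is a positive definite quadratic form in the differences between these coefficients and their true values. As in \cite{Aoy,STT}, it is thus comparable to the sum $H$ of the squares of these differences. Suppose $H$ has been expanded at the true parameter and scaled to have $\tau$-bit integer coefficients. Theorem~\ref{thm:intro} then gives the local learning coefficient in $\tilde O(\tau)\,r^{O(Ln^2)}$ bit operations, for any architecture.

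\section{Discussion}

\textbf{Scope of the bounds:} We have neither implemented the algorithms nor made the constants in the exponents explicit. In particular, for the local value of $\lambda$ in two variables, we do not claim a smaller exponent than that of \cite{STT}. In that dimension, what we add to \cite{STT} is the multiplicity and the global threshold.

\medskip\noindent
\textbf{Remaining questions:} A dense input has $d^{O(n)}$ coefficients, and Proposition~\ref{prop:hard} leaves room for an algorithm of that cost. We do not know whether one exists, or whether $m$ can be computed as quickly as $\lambda$. For a model that is not polynomial, one must still first find a semialgebraic function comparable to its divergence.

\appendix

\section{Results from Real Algebraic Geometry}\label{app:tools}

Besides textbook facts (the theorems of Ehresmann and Montel, Leray's residue formula, and Puiseux expansions of semialgebraic functions), we use the following four results.

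\begin{theorem}[{Quantifier elimination \cite[Theorems 14.14 and 14.16]{BPR}}]\label{thm:qe}
Consider a prenex formula over $\RR$ with a bounded number of quantifier blocks, of sizes $k_i$, and with $k_0\ge0$ free variables. Suppose it has at most $K\ge2$ sign conditions, on integer polynomials of degree at most $K$ and bit size at most $\tau$. Put $\kappa=\prod_{i\ge1}(k_i+1)$. An equivalent quantifier-free formula, in polynomials of degree $K^{O(\kappa)}$, can be computed with $K^{O(\kappa(k_0+1))}$ operations on integers of bit size $\tau K^{O(\kappa(k_0+1))}$. For $k_0=0$, this decides the sentence.
\end{theorem}

A Nash manifold or map is one that is both smooth and semialgebraic. A Nash submanifold of $\RR^q$ is a Nash retract of an open neighbourhood \cite[Section 8.9]{BCR}.

\begin{theorem}[{Nash triviality \cite[Theorem A]{CS}}]\label{thm:nash}
Let $T$ and $X\subseteq T\times\RR^q$ be semialgebraic, and suppose every fibre of $X\to T$ is a Nash submanifold of $\RR^q$. Then $T$ has a finite partition into connected Nash manifolds $T_i$ such that each $X|_{T_i}$ is Nash diffeomorphic, over $T_i$, to a product $T_i\times F_i$ with $F_i$ a Nash submanifold of a Euclidean space.
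\end{theorem}

\begin{theorem}[Definability of volumes \cite{CLR,DM}]\label{thm:omin}
If the fibres of a semialgebraic family have finite volume, then this volume, as a function of the parameters, is definable in $\RR_{\mathrm{an},\exp}$. This structure is o-minimal. In particular, the fibres of a definable family have a uniformly bounded number of connected components.
\end{theorem}

Taking volumes under graphs, the first assertion also applies to absolutely convergent integrals of semialgebraic functions with parameters.

\begin{theorem}[Sublevel estimate \cite{BG}]\label{thm:remez}
Let $h\in\RR[w_1,\dots,w_n]$ have degree at most $B\ge1$ and a coefficient of absolute value at least $1$. Then $\vol\{w\in[1,2]^n:|h(w)|\le\eta\}\le C(n,B)\,\eta^{1/B}$ for all $\eta>0$.
\end{theorem}

This is the multivariate Remez inequality, combined with the equivalence of norms on polynomials of degree at most $B$.

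\section{Proof of Proposition~\ref{prop:disc}}\label{app:disc}

The relations of $J_k$ are
\[
x_j^{D-1}=\tfrac uD\,\partial_j(P^2)\qquad(j>k),
\]
and their right sides have degree at most $D-3$ in $x$. The leading monomials are monic and pairwise coprime, so the relations form a Gr\"obner basis over $A_k$. Hence the monomials $x_{>k}^\alpha$ with all exponents at most $D-2$ are a basis of $J_k$.

(1) At $u=0$, multiplication by $G$ is multiplication by the scalar $1+x_1^D+\dots+x_k^D$. So $E_k\ne0$. Give $u$ weight $2$ and every other variable weight $1$. Then $G$ has weighted degree $D$, and rewriting by the relations never increases the weighted degree. The coefficient of $x_{>k}^\beta$ in the normal form of $Gx_{>k}^\alpha$ therefore has weighted degree at most $D+|\alpha|-|\beta|$. It follows that $\deg E_k\le D(D-1)^{n-k}\le N$.

(2) Evaluation at a common zero is a nonzero linear form on the specialized algebra. It kills the image of multiplication by $G$, so the determinant vanishes.

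(3) Each $Gx_{>k}^\alpha$ reaches normal form after at most $(n+1)D$ rounds, in each of which every reducible monomial is rewritten once. The polynomials involved have $n+3$ variables and degree at most $(n+1)D$, hence $D^{O(n)}$ terms. A round multiplies the common denominator by at most $D$, and the $\ell^1$-norm of the coefficients by at most $\|P^2\|_1$. The matrix is thus obtained with $D^{O(n)}$ operations on rationals of bit size $\tau D^{O(n)}$. It has at most $N$ rows. Evaluating its determinant on the grid $\{0,\dots,N\}^{n+3}$ and interpolating gives $E_k$ within the stated bounds. \qed

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

We begin with a form of the Remez inequality for functions of bounded valency (compare \cite{RY,Yom}).

\begin{lemma}\label{lem:montel}
For each integer $q\ge1$ there is $C_q$ such that $|v(0)|\le C_q\int_{-1}^1|v(z)|\,dz$ for every holomorphic function $v$ on $\DD$ that takes each value at no more than $q$ points.
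\end{lemma}

\begin{proof}
Otherwise, after scaling, there are such functions $v_i$ with $\int_{-1}^1|v_i|\le1$ and $|v_i(0)|\to\infty$. Each set $v_i^{-1}\{0,1\}$ has at most $2q$ points. Along a subsequence, these sets accumulate only on a finite set $F\subset\overline\DD$. By Montel's theorem, a further subsequence converges locally uniformly on the connected set $\DD\setminus F$, either to $\infty$ or to a holomorphic function. The bound on the integrals excludes $\infty$. So the subsequence is bounded on a circle centred at $0$ that avoids $F$. The maximum principle then bounds $v_i(0)$, a contradiction.
\end{proof}

Fix $p\ge1$, and recall that $D$ is even. Call $g\in\RR[z,y_1,\dots,y_p]$ \emph{admissible} if:
\begin{itemize}
\item $\deg g\le D$, and $g-\sum_jy_j^D$ has degree less than $D$ in $y$;
\item $g,\partial g/\partial y_1,\dots,\partial g/\partial y_p$ have no common zero in $\DD\times\CC^p$.
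\end{itemize}

\begin{lemma}\label{lem:smooth}
There is $C=C(p,D)$ with the following property. Let $g$ be admissible, and let $\Omega$ be a union of connected components of $\{(z,y)\in(-1,1)\times\RR^p:g\le0\}$, with fibres $\Omega_z$. Then $\vol\Omega_0\le C\int_{-1}^1\vol\Omega_z\,dz$.
\end{lemma}

\begin{proof}
Both sides are additive, so we may assume that $\Omega$ is a single component.

\emph{Step 1: the real family.} The projection of $\{g\le0\}$ to $(-1,1)$ is proper, because $\sum y_j^D$ is positive definite. It is a submersion both on this manifold and on its boundary. By Ehresmann's theorem it is a trivial bundle. Thus $\Omega_0$ is a component of $\{g(0,\cdot)\le0\}$, and it contains a point $y^0$ with $g(0,y^0)<0$. The pair $b=(g,y^0)$ determines $\Omega$, which we now denote by $\Omega^b$. The set $\mathcal B$ of all pairs with $g$ admissible and $g(0,y^0)<0$ is semialgebraic. By Stokes' theorem,
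\[
\vol\Omega^b_z=\int_{\partial\Omega^b_z}\omega,\qquad\omega=y_1\,dy_2\wedge\dots\wedge dy_p .
\]
For $p=1$, this is a signed sum over endpoints.

\emph{Step 2: holomorphic extension.} Let $\mathcal H$ be the set of complex polynomials $h=\sum y_j^D+(\text{terms of lower degree})$ for which $0$ is a regular value. It is open in an affine space. For $h\in\mathcal H$, the projective closure of $X_h=\{h=0\}\subset\CC^p$ is smooth and transverse to the hyperplane at infinity. By Ehresmann's theorem for pairs, the $X_h$ form a locally trivial bundle over $\mathcal H$. The groups $H_{p-1}(X_h;\ZZ)$ therefore form a covering space of $\mathcal H$. Pull both back to $\mathcal B\times\DD$ by the map $(b,z)\mapsto g(z,\cdot)$.

The class $[\partial\Omega_0^b]$ is a continuous section over $\mathcal B\times\{0\}$. Indeed, a small change of $b$ moves the compact manifold $\{g(0,\cdot)\le0\}\subset\RR^p$ by an isotopy, and $y^0$ stays inside the corresponding component. By homotopy lifting along the radii of $\DD$, this section extends to a continuous section $\sigma$ over $\mathcal B\times\DD$. By uniqueness of lifts, $\sigma(b,z)=[\partial\Omega_z^b]$ for real $z$. Put
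\[
v_b(z)=\int_{\sigma(b,z)}\omega\qquad(z\in\DD).
\]
Leray's formula writes $v_b(z)$ as the integral of $(2\pi i)^{-1}g^{-1}d_yg\wedge\omega$ over a tube around the cycle. The tube lies in the complement of $X_{g(z,\cdot)}$ and can be kept fixed as $z$ varies slightly. So $v_b$ is holomorphic on $\DD$, and it equals $\vol\Omega_z^b$ for real $z$.

\emph{Step 3: definability.} Apply Theorem~\ref{thm:nash} to the manifolds $X_{g(z,\cdot)}\subset\RR^{2p}$ over $\mathcal B\times\DD$. Let $T$ be one of the finitely many pieces, with trivializing maps $\psi_{b,z}:F\to X_{g(z,\cdot)}$. Since $T$ is a connected manifold and $\sigma$ is continuous, there is one class $\sigma_T\in H_{p-1}(F;\ZZ)$ with $\sigma(b,z)=(\psi_{b,z})_*\sigma_T$ on all of $T$.

Represent $\sigma_T$ by affine simplices in an open neighbourhood of $F$, and apply a Nash retraction onto $F$. This gives a finite cycle $\sum_in_i\kappa_i$ in the class $\sigma_T$, whose simplices $\kappa_i$ are smooth and semialgebraic. On $T$ we have
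\[
v_b(z)=\sum_in_i\int(\psi_{b,z}\circ\kappa_i)^*\omega,
\]
with integrals over the standard simplex. The real and imaginary parts of the integrands are semialgebraic in all variables, and continuous on the simplex. By Theorem~\ref{thm:omin}, the function $(b,z)\mapsto v_b(z)$ is definable in $\RR_{\mathrm{an},\exp}$.

\emph{Step 4: bounded valency.} By o-minimality there is $q=q(p,D)$ such that every level set of every $v_b$ has at most $q$ components. If $v_b$ is not constant, its level sets are discrete, so they have at most $q$ points and Lemma~\ref{lem:montel} applies. If $v_b$ is constant, the inequality holds with $C=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
If $k=n$, then $\Delta_n=-P^2$ has no zero on $[x_n-r,x_n+r]$. So $V_n$ is constant there, and the claim is clear.

Let $k<n$, put $p=n-k$, and set $g_u(z,y)=G(u,\delta,t,x_{<k},x_k+rz,y)$. Let $e=\deg_uE_k$. As $u\to+\infty$, the function $u^{-e}E_k(u,x_{<k},x_k+rz)$ tends to $\Delta_k(x_{<k},x_k+rz)$ uniformly for $|z|\le1$. It therefore has no zero there when $u$ is large. By Proposition~\ref{prop:disc}(2), $g_u$ is then admissible. Consider
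\[
\Omega^u=\{(z,y)\in(-1,1)\times\RR^p:\ g_u(z,y)\le0,\ (x_{<k},x_k+rz,y)\in S_t\}.
\]
At real points with $g_u\le0$ we have $uP^2\ge1$. So every $P_i$ has constant sign on each component of $\{g_u\le0\}$, and $\Omega^u$ is a union of such components. Lemma~\ref{lem:smooth} applies, with a constant independent of $u$.

The sets $\Omega^u$ increase with $u$. Since $P\ne0$ on $S_t$, each point of $S_t$ satisfies $G\le0$ for large $u$. Monotone convergence gives
\[
V_k(x_{\le k})\le C(p,D)\int_{-1}^1V_k(x_{<k},x_k+rz)\,dz .
\]
It remains to change variables and take the largest constant over $p<n$.
\end{proof}

\section{Deferred Proofs of Main Results}\label{app:main}

In this appendix $\delta$ is small and fixed, and $t$ is small. In particular, $S_t\subseteq[-1,1]^n$, no $\Delta_k$ vanishes identically in $x$, and no $c_\alpha(\delta)$ is zero.

\subsection{Proof of Theorem~\ref{thm:radii}}

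\emph{Lower bound.} Let $x\in S_t^*$. For complex $z$ with $|z-x_k|\le r_k/3$, Taylor's formula and \eqref{eq:radius} give
\[
|\Delta_k(x_{<k},z)-\Delta_k(x_{\le k})|\le|\Delta_k(x_{\le k})|\sum_{j\ge1}3^{-j}<|\Delta_k(x_{\le k})| .
\]
So this disc contains no root, and Theorem~\ref{thm:mean} yields $V_{k-1}(x_{<k})\ge\frac{r_k}{3C}V_k(x_{\le k})$. Since $V_n(x)=1$, we obtain $V(t)\ge(3C)^{-n}r_1\cdots r_n$. Hence $V(t)\ge(3C)^{-n}M(t)$.

\emph{Upper bound.} Fix $x_{<k}$ such that $\Delta_k(x_{<k},\cdot)$ is not the zero polynomial. Suppose that all its complex roots are at distance at least $\rho>0$ from $x_k$. Factoring it gives
\[
\frac{|\partial_k^j\Delta_k|}{j!\,|\Delta_k|}\le\binom Nj\rho^{-j}\le(N/\rho)^j,
\]
so $r_k\ge\min(1,\rho/N)$. For $0<a\le1$, the set of $x_k$ with $r_k<a$ thus lies within distance $Na$ of the at most $N$ roots, and has length at most $2N^2a$. Consequently
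\[
\int_{-1}^1r_k^{-\theta}\,dx_k\le C_\theta:=2+2N^2\int_1^\infty b^{-1/\theta}\,db<\infty .
\]
Integrating successively in $x_n,\dots,x_1$, we find
\[
V(t)\le M(t)^\theta\int_{[-1,1]^n}(r_1\cdots r_n)^{-\theta}\,dx\le C_\theta^{\,n}M(t)^\theta .
\]

Finally, $M$ is bounded and semialgebraic. Either it vanishes for small $t$, or $M(t)\sim ct^{\lambda}$ with $c>0$ and $\lambda\in\QQ_{\ge0}$. In the second case, letting $\theta\to1$ shows that $\log V(t)/\log t\to\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:newton}}\label{app:newton}

Put $\ell=\log_2(1/t)$. When $\Gamma\ne\emptyset$, let $\lambda$, $\Gamma_0$ and $m$ be defined by the formulas in the statement; the first lemma shows that the minimum exists. Distances are taken in the $\ell^1$-norm.

\begin{lemma}\label{lem:poly}
The set $\Gamma$ is closed. If it is nonempty, then $|\gamma|$ attains its minimum at a cell of dimension $0$, the set $\Gamma_0$ is a compact union of cells, and there is a constant $C'$ with $\dist(\gamma,\Gamma_0)\le C'(|\gamma|-\lambda)$ for all $\gamma\in\Gamma$.
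\end{lemma}

\begin{proof}
Let $\gamma$ lie in the closure of a cell of $\Gamma$. Take $\gamma'$ in that cell and a positive solution $w$ of $\Theta_{\gamma'}$. Then $\ini_{\gamma'}H_i$ consists of the terms of $\ini_\gamma H_i$ that minimize $\alpha\cdot(\gamma'-\gamma)$. So $\eta^{\gamma'-\gamma}w$ solves $\Theta_\gamma$ for small $\eta>0$, and $\Gamma$ is closed.

The closure of a cell is a polyhedron in $\RR^n_{\ge0}$. Each of its points has the form $\gamma=\sum a_iv_i+\rho$, where the sum is a convex combination of its vertices and $\rho\in\RR_{\ge0}^n$. The minimum is therefore attained at a vertex, which is a cell of dimension $0$. A linear function that attains its minimum on a relatively open convex set is constant on it, so $\Gamma_0$ is a union of cells. It is closed and bounded.

Let $a$ be the total weight of the vertices with $|v_i|>\lambda$. Then $a+|\rho|=O(|\gamma|-\lambda)$. If some vertex lies in $\Gamma_0$, move the weight $a$ to that vertex and drop $\rho$. This gives a point of $\Gamma_0$ within $O(a+|\rho|)$ of $\gamma$. Otherwise $a=1$, and any point of $\Gamma_0$ has that property.
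\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
If $\Gamma\ne\emptyset$, then $V(t)\gtrsim t^\lambda\ell^{m-1}$.
\end{lemma}

\begin{proof}
List $Z_k(x_{<k})$, with repetitions, by semialgebraic functions $a_{k,0},\dots,a_{k,N}$ of $x_{<k}$, set to $0$ where $Z_k$ is undefined. Each of the $(N+1)^n$ shears $x\mapsto(x_k-a_{k,i_k}(x_{<k}))_k$ preserves volume, by Fubini's theorem. Taking absolute values of the coordinates does not increase the volume of a set. Hence $\vol U_t\le(N+1)^nV(t)$.

Choose a cell of dimension $m-1$ in $\Gamma_0$, and a compact subset $K$ of it with nonempty relative interior. Choose a compact box $Q\subset\RR_{>0}^n$ around a solution of the corresponding formula $\Theta_\gamma$, small enough that no initial form vanishes on it. On $K$, each non-minimal value $e_\alpha+\alpha\cdot\gamma$ exceeds the minimal one by at least a fixed positive amount. So for small $t$, and for all $\gamma\in K$ and $w\in Q$, the number $H_i(t,t^\gamma w)$ has the sign of $\ini_\gamma H_i(w)$. That is, $t^\gamma Q\subseteq U_t$.

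Each of these boxes has volume $t^\lambda\vol Q$. There is a constant $A$, depending on $Q$, such that $t^\gamma Q$ and $t^{\gamma'}Q$ are disjoint whenever $\dist(\gamma,\gamma')\ge A/\ell$. The set $K$ contains $\gtrsim\ell^{m-1}$ points with this separation.
\end{proof}

For the upper bound, define $y(x)$ by $y_k(x)=\dist(x_k,Z_k(x_{<k}))$. Since $0\in Z_k$, we have $y(x)\in U_t\cap(0,1]^n$ for almost every $x\in S_t$. Write
\[
y(x)=2^{-j(x)}w(x),\qquad j(x)\in\NN^n,\quad w(x)\in[1,2)^n,
\]
coordinate by coordinate. The next lemma is where the choice of the $\Delta_k$ matters.

\begin{lemma}[No concentration]\label{lem:density}
There is $C_1=C_1(n,D)$ such that, for every Borel set $E\subseteq[1,2)^n$,
\[
\vol\{x\in S_t:w(x)\in E\}\le C_1\,V(t)\vol E .
\]
\end{lemma}

\begin{proof}
Assume $V(t)>0$, and let $x$ be uniformly distributed in $S_t$. For almost every value of $x_{<k}$, the polynomial $\Delta_k(x_{<k},\cdot)$ is nonzero and $x_k$ has conditional density $\phi(z)=V_k(x_{<k},z)/V_{k-1}(x_{<k})$. Put $\rho(z)=\dist(z,Z_k(x_{<k}))$. This function is piecewise linear with slopes $\pm1$, and it takes each value at most $2N+2$ times.

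For $i\in\NN$, let $\pi_i$ be the integral of $\phi$ over $\{2^{-i-1}\le\rho<2^{-i+2}\}$. Then $\sum_i\pi_i\le3$. Suppose that $\rho(z)\in[2^{-i},2^{-i+1})$. The closed disc with centre $z$ and radius $\rho(z)/2$ contains no root of $\Delta_k(x_{<k},\cdot)$, and its real diameter lies in the set defining $\pi_i$. Theorem~\ref{thm:mean} gives $\phi(z)\le2^{i+1}C\pi_i$. The conditional density of $w_k$ at a point $a\in[1,2)$ is therefore
\[
\sum_{i\in\NN}2^{-i}\sum_{z:\,\rho(z)=2^{-i}a}\phi(z)\le(2N+2)\cdot2C\sum_i\pi_i\le12C(N+1).
\]
The variables $w_1,\dots,w_{k-1}$ are functions of $x_{<k}$. Conditioning successively for $k=n,\dots,1$ proves the claim with $C_1=(12C(N+1))^n$.
\end{proof}

For $H=\sum h_\alpha y^\alpha$ and $j\in\NN^n$, put $\mu_H(t,j)=\max_\alpha|h_\alpha(t)|2^{-\alpha\cdot j}$, which is positive for small $t$. Let $E_{t,\varepsilon}$ be the set of $w\in[1,2)^n$ such that
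\[
|H_i(t,2^{-j}w)|\le\varepsilon\,\mu_{H_i}(t,j)\qquad\text{for some $i$ and some $j\in\NN^n$.}
\]

\begin{lemma}[Cancellation is rare]\label{lem:rare}
As $\varepsilon\to0$, $\vol E_{t,\varepsilon}$ tends to $0$ uniformly in $t$.
\end{lemma}

\begin{proof}
Fix $t$ and $H=H_i$. Let $H$ have $q$ monomials in $y$ and degree at most $B\ge1$. The coefficients of $w\mapsto H(t,2^{-j}w)/\mu_H(t,j)$ have maximum absolute value $1$. They have the form $2^{b}h_\alpha(t)/|h_\beta(t)|$, where $b\in\ZZ$ and $\beta$ is an index attaining the maximum in $\mu_H$.

Delete the coefficients of absolute value less than $\varepsilon<1$. On $[1,2]^n$, this changes the polynomial by at most $q2^B\varepsilon$. Once $\beta$ is given, each coefficient has at most $2+\log_2(1/\varepsilon)$ possible values, including $0$. So at most $q(2+\log_2(1/\varepsilon))^q$ truncated polynomials arise as $j$ ranges over $\NN^n$. Apply Theorem~\ref{thm:remez} to each, with $\eta=(1+q2^B)\varepsilon$. The contribution of $H$ to $\vol E_{t,\varepsilon}$ is $O(\varepsilon^{1/B}(2+\log_2(1/\varepsilon))^q)$, with a constant independent of $t$.
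\end{proof}

\begin{lemma}[Points without cancellation]\label{lem:near}
For each $\varepsilon>0$ there is $A$ such that the following holds for small $t$. If $j\in\NN^n$, $w\in[1,2)^n\setminus E_{t,\varepsilon}$ and $2^{-j}w\in U_t$, then some $\gamma\in\Gamma$ satisfies $\dist(j,\ell\gamma)\le A$.
\end{lemma}

\begin{proof}
Suppose not, and take counterexamples $(t_\nu,j_\nu,w_\nu)$ for $A=\nu$, with $t_\nu\to0$. Along a subsequence, $\ell_\nu L(j_\nu/\ell_\nu)$ converges in $[-\infty,\infty]$ for every $L\in\mathcal L$. Call $L$ \emph{tight} if the limit is finite.

The tight functions tend to $0$ at $j_\nu/\ell_\nu$. The image of an affine map is closed, so they have a common zero. The distance from a point to their common zero set is at most a constant times the largest of their absolute values at that point. Hence there are common zeros $\gamma_\nu$ such that $b_\nu=j_\nu-\ell_\nu\gamma_\nu$ is bounded. (If no function is tight, take $\gamma_\nu=j_\nu/\ell_\nu$.)

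For every other $L$, the numbers $\ell_\nu L(\gamma_\nu)$ have the same infinite limit as $\ell_\nu L(j_\nu/\ell_\nu)$. For a coordinate function this limit is $+\infty$, since $j_\nu\in\NN^n$. So for large $\nu$ the points $\gamma_\nu$ lie in $\RR^n_{\ge0}$, in a single cell $\sigma$. We write $\ini_\sigma$ and $\Theta_\sigma$ for the initial forms and the formula on this cell.

We have $2^{-j_\nu}w_\nu=t_\nu^{\gamma_\nu}w'_\nu$ with $w'_\nu=2^{-b_\nu}w_\nu$, and we may assume that $w'_\nu\to w'\in\RR_{>0}^n$. Fix $H=H_i$ and put $o_\nu=\min_\alpha(e_\alpha+\alpha\cdot\gamma_\nu)$. After division by $t_\nu^{o_\nu}$, each non-initial term of $H$ carries a factor $2^{-\ell_\nu L(\gamma_\nu)}$ that tends to $0$. Therefore
\[
t_\nu^{-o_\nu}H(t_\nu,2^{-j_\nu}w_\nu)\longrightarrow\ini_\sigma H(w').
\]
Looking at one initial term shows that $t_\nu^{-o_\nu}\mu_H(t_\nu,j_\nu)$ is bounded away from $0$. Since $w_\nu\notin E_{t_\nu,\varepsilon}$, the limit is nonzero. It thus has the sign of $H(t_\nu,2^{-j_\nu}w_\nu)$ for large $\nu$. This holds for every $H_i$, so $w'$ solves $\Theta_\sigma$. Hence $\gamma_\nu\in\Gamma$. As $b_\nu$ is bounded, this contradicts the choice of the counterexamples.
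\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
By Lemmas~\ref{lem:poly} and~\ref{lem:lower}, only the upper bound remains. By Lemma~\ref{lem:rare}, fix $\varepsilon$ such that $C_1\vol E_{t,\varepsilon}\le1/2$ for all small $t$. Let $A$ be given by Lemma~\ref{lem:near}, and let $\mathcal J_t$ be the set of $j\in\NN^n$ within distance $A$ of a point of $\ell\Gamma$. By Lemmas~\ref{lem:density} and~\ref{lem:near}, the points with $j(x)\in\mathcal J_t$ make up at least half of the volume of $S_t$.

Given $x_{<k}$, the condition $j_k(x)=i$ confines $x_k$ to a set of length at most $(2N+2)2^{-i}$. By Fubini's theorem,
\[
V(t)\le2\,(2N+2)^n\sum_{j\in\mathcal J_t}2^{-|j|}.
\]
If $\Gamma$ is empty, so is $\mathcal J_t$, and $V(t)=0$.

Otherwise, every $j\in\mathcal J_t$ satisfies $|j|-\lambda\ell+A\ge0$. If this number lies in $[i,i+1)$, then $\dist(j,\ell\Gamma_0)=O(1+i)$ by Lemma~\ref{lem:poly}. The set $\ell\Gamma_0$ is covered by $O(\ell^{m-1})$ unit balls, so there are $O((1+i)^n\ell^{m-1})$ such $j$. Hence
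\[
V(t)\lesssim2^{-\lambda\ell}\,\ell^{m-1}\sum_{i\ge0}(1+i)^n2^{-i}\lesssim t^\lambda(\log1/t)^{m-1}.\qedhere
\]
\end{proof}

\section{Deferred Proofs of Algorithmic Results}\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:correct}}

Algorithm~\ref{alg:two} keeps exactly the cells of $\Gamma$. It is correct by Theorem~\ref{thm:newton} and Lemma~\ref{lem:poly}. That theorem also shows that $\lambda$ is the same for all small $\delta$.

In Algorithm~\ref{alg:one}, the set $\{\xi:\Psi(\delta,t,\xi)\}\subseteq(0,1]$ is empty if $M(t)=0$, and has supremum $M(t)$ otherwise. By Theorem~\ref{thm:radii}, the sentence for $(a,b)$ is true exactly when $a/b\le\lambda$. If $\lambda=\infty$, then $q=B+1$ and the output is correct.

Suppose $\lambda$ is finite, and fix a small $\delta$. The number $M(t)$ is a boundary point of the set above. It is therefore a root of $R(\delta,t,\cdot)\not\equiv0$ for some polynomial $R$ of $\Psi$. By semialgebraicity, one $R$ serves for all small $t$. In the identity $R(\delta,t,M(t))=0$, two distinct monomials in $(t,\xi)$ must have the same order in $t$. Since $M(t)\asymp t^\lambda$, this gives $\lambda=a/b$ with $0\le a\le B$ and $1\le b\le B$. Hence $q=\lambda\le B$. \qed

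\subsection{Proof of Theorem~\ref{thm:cost}}

By Proposition~\ref{prop:disc}, line 1 of either algorithm costs $D^{O(n^2)}$ operations. We clear denominators in the $\Delta_k$, which changes neither the radii nor the roots.

\textbf{Algorithm~\ref{alg:one}.} After squaring \eqref{eq:radius}, the formula of line 2 has $D^{O(n)}$ sign conditions of degree $D^{O(n)}$. It has one block of $2n$ quantified variables and three free variables. By Theorem~\ref{thm:qe}, the cost of line 2, the size of $\Psi$ and the number $B$ are all $D^{O(n^2)}$. This also bounds the numerator and denominator of $\lambda$. Line 4 decides $O(B^2)$ sentences in five variables, each at cost $D^{O(n^2)}$.

\textbf{Algorithm~\ref{alg:two}.} The set $U_t$ is defined by the existence of $x,a,b\in\RR^n$ such that $x\in S_t^*$ and, for all $k$,
\[
(a_k+ib_k)\,\Delta_k(x_{<k},a_k+ib_k)=0,\qquad y_k^2=(x_k-a_k)^2,\qquad y_k>0 .
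\]
Separating real and imaginary parts gives a formula of degree $D^{O(n)}$, with $3n$ quantified and $n+2$ free variables. So $\Theta$ is computed at cost $D^{O(n^3)}$, and it has $D^{O(n^3)}$ sign conditions of degree $D^{O(n^2)}$.

The set $\mathcal L$ then has $D^{O(n^3)}$ elements, whose integer coefficients are bounded by $D^{O(n^2)}$. It defines $D^{O(n^4)}$ cells. We list them by inserting the functions one at a time and testing sign vectors by linear programming, which also gives rational sample points. Their dimensions are found by rank computations. Each sentence of line 4 has blocks of sizes $1,1,n$, so it costs $(D^{O(n^3)})^{O(n)}=D^{O(n^4)}$ operations.

\textbf{Bit sizes.} Each algorithm has a bounded number of stages. By Proposition~\ref{prop:disc} and Theorem~\ref{thm:qe}, each stage multiplies bit sizes by at most $D^{O(n^2)}$ in Algorithm~\ref{alg:one}, and by at most $D^{O(n^4)}$ in Algorithm~\ref{alg:two}. Fast integer arithmetic and $D=2sd+2$ give the stated bounds. \qed

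\subsection{Proof of Proposition~\ref{prop:hard}}

Take a graph on $n\ge5$ vertices, with adjacency matrix $A$ and independence number $\alpha$, and an integer $2\le k\le n$. Put
\[
f=(2k-1)\sum_{i,j}(I+A)_{ij}\,x_i^2x_j^2-2\Big(\sum_ix_i^2\Big)^2 .
\]
By the Motzkin--Straus theorem \cite{MS}, the minimum of $z^\top(I+A)z$ on the standard simplex is $1/\alpha$. So the minimum of $f$ on the unit sphere is $(2k-1)/\alpha-2$.

If $\alpha<k$, then $f$ is comparable to $\|x\|^4$, and $\rlct_0(f)=n/4>1$.

If $\alpha\ge k$, then $f$ takes a negative value, while $f(1,0,\dots,0)=2k-3>0$. By homogeneity, every ball around $0$ contains two closed balls of equal radius on which $f$ has opposite signs. Each of the parallel segments joining corresponding points of these balls contains a zero of $f$. Since $f$ is Lipschitz there, each contains an interval of length $\gtrsim t$ on which $|f|<t$. The volume in \eqref{eq:vol} is thus $\gtrsim t$, and $\rlct_0(f)\le1$.

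This reduces Independent Set on $n$ vertices to our problem in $n$ variables. Independent Set is NP-hard, and it has no $2^{o(n)}$-time algorithm under the Exponential Time Hypothesis \cite{IPZ}. \qed

\end{document}
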